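# Model Checking of Continuous-Time Markov Chains Against Metric Second-Order Specifications at All but Finitely Many Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite continuous-time Markov chain (CTMC) and a specification over unbounded time, written in monadic second-order logic with distance constraints under the pointwise semantics. This logic contains nondeterministic Büchi and Muller timed automata with any number of clocks, as well as MTL and TPTL. Let $p(\delta)$ be the probability that the CTMC satisfies the specification when every timing constraint is relaxed by $\delta$. We prove that $p$ has only finitely many discontinuities and satisfies a Lipschitz estimate at every other point. For a timed automaton, their number is at most the number of its edges times the number of bottom strongly connected components of the CTMC. One algorithm, which evaluates only single-clock deterministic timed automata, computes $p(\delta)$ to any precision at every rational $\delta$ outside this finite set. No algorithm works without exceptions. For automata with at most countably many accepting runs on almost every path, no tolerance is needed: the probability can be computed to any precision, and its positivity is PSPACE-complete.

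*Key words:* continuous-time Markov chains, nondeterministic timed automata, monadic second-order logic, robustness, ambiguity.

## 1. Introduction

Continuous-time Markov chains (CTMCs) are the standard finite-state model of systems with random delays. Requirements on such systems often relate the times of several events along one execution. The quantity of interest is then the probability that an execution meets the requirement.

For untimed requirements this probability is well understood. Any specification in monadic second-order logic (MSO) can be turned into a deterministic Muller automaton, and what remains is a reachability problem in a finite discrete-time Markov chain (DTMC) [11]. With timing constraints the first step fails, since timed automata cannot be determinized [1]. Chen, Han, Katoen and Mereacre [10] treated specifications that are already deterministic timed automata (DTA), and reduced the single-clock case to transient analysis of CTMCs. They closed by asking how to handle nondeterministic timed automata (NTA) and real-time logics such as MTL [20].

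We address both questions together, by taking as specification language MSO with constraints on the time between two positions. Given a specification $\varphi$ and a real number $\delta$, the *tolerance*, let $\varphi^\delta$ be obtained by raising all upper time bounds and lowering all lower time bounds by $\delta$. We study the function
$$p(\delta)=\Pr(\mathcal C\models\varphi^\delta).$$
It is nondecreasing, so it has at most countably many jumps. That fact is of no algorithmic use, because it allows a jump at every rational input. Our main result is that the jumps are finite in number, and that they are the only obstacle to computing $p$.

**Example 1.1.** A server alternates between operation and outage, both with rate 1. An outage is harmless if it lasts less than 1 time unit, so that a buffer absorbs it, or at least 2, so that a fail-over takes place. "Every outage is harmless" has probability 0 for $\delta<\frac12$ and probability 1 for $\delta\ge\frac12$.

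This jump is caused by the infinite horizon. If the server is retired after each outage with probability $\frac12$, the probability becomes continuous. For $-1\le\delta\le\frac12$ it equals $h/(2-h)$, where $h=1-e^{-(1+\delta)}+e^{-(2-\delta)}$.

A typical nondeterministic specification is "some two outages start between 5 and 6 time units apart", for which an automaton guesses the first of the two. MSO allows such properties to be negated, nested and quantified freely.

For finite CTMCs and the pointwise semantics, we proceed as follows.

1. We show that the paths satisfying an MSO specification form a measurable set for the completed measure, although this set need not be Borel.
2. We construct a finite product DTMC. Its bottom states obey a zero-one law that persists when the tolerance is changed.
3. We deduce that $p$ has finitely many discontinuities, the *critical tolerances*, and obeys a Lipschitz estimate at all other points. For an NTA with $m$ edges and an irreducible CTMC there are at most $m$ critical tolerances, whatever the number of clocks (Theorem 4.1).
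4. We give an algorithm that outputs intervals containing $p(\delta)$, using only single-clock DTA. The intervals shrink to a point at every rational $\delta$ that is not critical (Theorem 4.4). This exception cannot be removed.
5. For NTA with at most countably many accepting runs on almost every path, we compute the probability to any precision without a tolerance (Theorem 5.4). Positivity is PSPACE-complete for this class, and so is almost-sure satisfaction for unambiguous NTA (Theorem 5.5).

### Related work

Single-clock DTA specifications appear in [12] and multi-clock ones in [10]. Approximation methods for the latter are developed in [8, 16, 13]. For NTA and MTL, Chen et al. [9] approximate the probability over a *bounded* time interval. For probabilistic timed automata, which also involve a scheduler, NTA specifications lead to undecidability [17]. We are not aware of a published algorithm for CTMCs and Büchi NTA, or metric MSO, over unbounded time.

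Guard enlargement goes back to Puri [21], and rounding of time stamps to Henzinger, Manna and Pnueli [18]. Alur, La Torre and Madhusudan [3] place a DTA between a single-clock NTA and a perturbed version of it, and Lemma 4.3 is in that spirit. Algorithms that terminate on all robust instances were proposed for hybrid systems by Fränzle [15]. What is new here is the finite bound on the number of non-robust tolerances.

That long delays erase the memory of clocks is used for stochastic timed automata in [5]. We combine this observation with the composition method for MSO [22]. Section 5 adapts the component analysis of Courcoubetis and Yannakakis [11] and the cuts of Baier et al. [4], both developed for untimed automata. It also uses the finite length theorem of Bojańczyk, Klin and Moerman [6], through a correspondence between clocks and registers like that of [14]. Proposition 4.6 adapts the classical encodings of [1, 19], and is included only to show that the exceptions are necessary.

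### Organization of the paper

Section 2 fixes the models. Section 3 proves measurability and the zero-one law. Section 4 contains the main results. Section 5 treats countably ambiguous automata and qualitative questions, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Continuous-time Markov chains

**Definition 2.1 (CTMC).** A CTMC $\mathcal C=(S,\mathrm{AP},L,s_0,\mathbf P,E)$ has a finite state set $S$, a labeling $L:S\to2^{\mathrm{AP}}$ with $\mathrm{AP}$ finite, an initial state $s_0$, a rational stochastic matrix $\mathbf P$, and rational exit rates $E(s)>0$. We put $\lambda=\max_sE(s)$.

A *path* is a finite or infinite sequence $\rho=s_0\xrightarrow{t_0}s_1\xrightarrow{t_1}\cdots$, starting in any state, with $t_i>0$ and $\mathbf P(s_i,s_{i+1})>0$. Position $i$ has the time stamp $\tau_i=t_0+\dots+t_{i-1}$.

Under $\Pr_s$ the path starts in $s$, the delay $t_i$ is exponential with rate $E(s_i)$, and the successor is drawn independently from $\mathbf P(s_i,\cdot)$. We always use the completion of this measure, and write $\Pr$ for $\Pr_{s_0}$. BSCC stands for bottom strongly connected component.

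### 2.2. Nondeterministic timed automata

**Definition 2.2 (NTA).** An NTA $\mathcal A$ has a finite set $\mathcal X$ of clocks, a finite set $Q$ of locations, an initial location $q_0$, a Büchi or Muller condition, and finitely many edges $q\xrightarrow{a,g,X}q'$. Here $a\in2^{\mathrm{AP}}$ and $X\subseteq\mathcal X$, and the guard $g$ is a conjunction of constraints $x<c$ and $x\ge c$ with $c\in\mathbb Q_{\ge0}$.

A *configuration* is a location with a valuation $\eta:\mathcal X\to[0,\infty]$. A *run* on a path is a sequence of consecutive edges. Its $i$-th edge must read $L(s_i)$ and have a guard that holds for $\eta_i+t_i$. The next valuation $\eta_{i+1}$ is $\eta_i+t_i$ with the clocks in the edge's set $X$ reset to 0. Unless stated otherwise, runs start in $(q_0,\vec0)$.

A path is accepted if it has an accepting run. Finite acceptance is the Büchi case in which each accepting location is a sink with one unguarded loop per letter. A DTA is an NTA in which at most one edge is ever enabled.

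For an edge $e$, let $b_e$ be the configuration whose location is the target of $e$, and whose clocks are $0$ if $e$ resets them and $\infty$ otherwise.

### 2.3. Metric MSO and tolerances

**Definition 2.3 (Specification).** First-order variables range over the positions of an infinite path, and set variables over sets of positions. The *untimed atoms* are $a(i)$ for $a\in\mathrm{AP}$, $i<j$, $i=j$ and $i\in I$. The *metric atoms* are $d(i,j)<c$ and $d(i,j)\ge c$ with $c\in\mathbb Q_{\ge0}$. They hold if $i<j$ and $\tau_j-\tau_i$ satisfies the comparison. A *specification* is a sentence built from atoms and negated untimed atoms using $\wedge$, $\vee$, and existential and universal quantifiers of both orders.

A negated metric atom is equivalent to the disjunction of $\neg(i<j)$ and the opposite metric atom, so specifications are closed under negation. Comparisons $\le$ and $>$ may be replaced by $<$ and $\ge$, because almost surely no $\tau_j-\tau_i$ with $i<j$ equals a given number. The usual first-order translations therefore cover MTL and TPTL [2], also with past operators.

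**Definition 2.4 (Tolerance).** For $\delta\in\mathbb R$, we obtain $\varphi^\delta$ from $\varphi$ by replacing each "$<c$" with "$<c+\delta$" and each "$\ge c$" with "$\ge c-\delta$". The automaton $\mathcal A^\delta$ is defined likewise.

It is convenient to keep the sentence fixed and to vary the structure. Regard each metric atom of $\varphi$ as a binary relation symbol. Let $\langle\rho\rangle^\delta$ be the structure on the positions of $\rho$ that interprets these symbols with tolerance $\delta$. Then $\rho\models\varphi^\delta$ iff $\langle\rho\rangle^\delta\models\varphi$. As the metric symbols occur only positively, we have:

> **Monotonicity.** Enlarging the metric relations of a structure preserves the truth of $\varphi$.

An NTA $\mathcal A$ is expressed by a specification $\varphi_{\mathcal A}$ that guesses an edge for every position and checks that these edges form an accepting run. When edge number $i$ is taken, clock $x$ has the value $d(j,i+1)$, where $j\le i$ is greatest such that $j=0$ or edge number $j-1$ resets $x$. This $j$ is definable without metric atoms. Guards therefore occur positively, and $\varphi_{\mathcal A}^\delta$ expresses $\mathcal A^\delta$.

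## 3. The Product of a CTMC and an MSO Specification

In this section we cut paths at long delays. No timing information passes such a cut, so the past can be summarized by one of finitely many types. This yields measurability, a finite DTMC, and the zero-one law on which Section 4 rests.

Fix $\mathcal C$, a specification $\varphi$ with largest constant $c_{\max}$, a tolerance $\delta$, and an integer $M>c_{\max}+|\delta|+1$. Call a tolerance $\gamma$ *near* if $|\gamma-\delta|\le1$.

### 3.1. Blocks and types

A delay is *long* if it is at least $M$. A *block* is a finite path whose last delay, and no other, is long. A *segment* is a concatenation of zero or more blocks.

Given the past, each delay is long with probability at least $e^{-\lambda M}$. Almost every path is therefore an infinite concatenation $u_1u_2\cdots$ of blocks. Let $\sigma_n$ be the state in which $u_n$ ends. By the strong Markov property, given $u_1,\dots,u_n$, the rest of the path has law $\Pr_{\sigma_n}$.

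For a segment $u$ with $n\ge1$ transitions, define $\langle u\rangle^\gamma$ as before, on the positions $0,\dots,n-1$. The *sum* $U\oplus V$ of two structures is their disjoint union, where every pair $(i,j)\in U\times V$ is added to the order and to all relations "$d\ge c$", and to no other relation. Sums of $\omega$ many structures are defined in the same way. For near $\gamma$, a long delay exceeds all bounds in $\varphi^\gamma$. Hence
$$\langle u\rho\rangle^\gamma=\langle u\rangle^\gamma\oplus\langle\rho\rangle^\gamma,\qquad\langle u_1u_2\cdots\rangle^\gamma=\langle u_1\rangle^\gamma\oplus\langle u_2\rangle^\gamma\oplus\cdots.\tag{3.1}$$

The *type* of a structure is the set of MSO sentences that it satisfies, over our finite vocabulary and of quantifier rank at most that of $\varphi$. We use the following standard fact [22]. It is proved by playing the Ehrenfeucht–Fraïssé game separately in each summand.

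**Lemma 3.1.** *There are finitely many types. The type of a finite or $\omega$-indexed sum is determined by the sequence of types of its summands.*

The types of nonempty finite structures thus form a finite semigroup $\Theta$. For $\theta\in\Theta$, a structure $U$ of type $\theta$, and any real $\gamma$, define the *residual*
$$F_\theta^\gamma=\{\rho\mid U\oplus\langle\rho\rangle^\gamma\models\varphi\}.$$
It does not depend on the choice of $U$, and it grows with $\gamma$ by monotonicity. Neither $\Theta$ nor the residuals depend on $\delta$ or $M$.

### 3.2. Measurability

**Theorem 3.2.** *The set of paths satisfying $\varphi^\delta$ and all the sets $F_\theta^\delta$ are measurable for every $\Pr_s$.*

*Proof.* Let $\Lambda\subseteq\Theta^\omega$ consist of the type sequences whose sums satisfy $\varphi$. For $a\in\Theta$, let $[a]\subseteq\Theta^+$ be the regular language of words with product $a$. By Ramsey's theorem, the sets $[a][b]^\omega$ cover $\Theta^\omega$. By Lemma 3.1, each of them lies inside $\Lambda$ or is disjoint from it. So $\Lambda$ is $\omega$-regular, and hence Borel [23].

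The type of $\langle u_n\rangle^\delta$ is a Borel function of the path. By (3.1), a path with infinitely many blocks satisfies $\varphi^\delta$ iff its sequence of block types lies in $\Lambda$. It belongs to $F_\theta^\delta$ iff that sequence, prefixed by $\theta$, lies in $\Lambda$. The remaining paths form a null set. ∎

**Remark 3.3.** The completion is needed already for single-clock NTA. Encode a labeled infinite binary tree by letting the automaton read the label of node $w\in\{0,1\}^*$ at time $1+|w|+0.w$, where $0.w$ is a binary fraction. The children of a node are then the first two events at least one time unit after it. With one clock, an NTA can guess a branch and check that it carries a given label infinitely often. The set of such trees is complete analytic, and so not Borel.

As $\delta$ was arbitrary, we may define for all real $\gamma$
$$p(\gamma)=\Pr(\mathcal C\models\varphi^\gamma),\qquad f(\theta,s,\gamma)=\Pr\nolimits_s(F_\theta^\gamma).$$
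Both are nondecreasing in $\gamma$.

### 3.3. The product DTMC

Let $\theta_n^\gamma$ be the type of $\langle u_1\cdots u_n\rangle^\gamma$. Take a near $\gamma$ and an almost surely finite stopping time $T\ge1$ of the block sequence. Then (3.1) and the strong Markov property give
$$p(\gamma)=\mathbb E\big[f(\theta_T^\gamma,\sigma_T,\gamma)\big].\tag{3.2}$$

**Definition 3.4 (Product).** The DTMC $\mathcal C\otimes_\delta\varphi$ has the state set $\Theta\times S$. From $(\theta,s)$ it draws a block $u$ under $\Pr_s$ and moves to $(\theta\theta',s')$, where $\theta'$ is the type of $\langle u\rangle^\delta$ and $s'$ is the last state of $u$.

The sequence $(\theta_n^\delta,\sigma_n)_{n\ge1}$ follows this DTMC. Its graph depends on $\delta$, and types can both appear and disappear as $\delta$ grows. Nevertheless, its bottom states carry information about other tolerances.

**Lemma 3.5 (Zero-one law).** *If $(\theta,s)$ lies in a BSCC of $\mathcal C\otimes_\delta\varphi$, then $f(\theta,s,\gamma)\in\{0,1\}$ for every near $\gamma$.*

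*Proof.* Put $\alpha=f(\theta,s,\gamma)$ and draw a path under $\Pr_s$. By (3.1),
$$Y_n:=\Pr\nolimits_s(F_\theta^\gamma\mid u_1,\dots,u_n)=f(\theta\theta_n^\gamma,\sigma_n,\gamma).$$
By Lévy's zero-one law, $Y_n$ converges almost surely to the indicator of $F_\theta^\gamma$. Compare it with
$$Y_n'=f(\theta\theta_n^\delta,\sigma_n,\gamma).$$
The process $(\theta\theta_n^\delta,\sigma_n)$ is the product DTMC started in the bottom state $(\theta,s)$. So almost surely $Y_n'=\alpha$ infinitely often.

Suppose $\gamma\ge\delta$. Monotonicity, applied to the metric relations inside the first $n$ blocks, gives $Y_n\ge Y_n'$. If $\alpha>0$, then almost surely $Y_n$ does not tend to 0. Hence $F_\theta^\gamma$ holds almost surely, and $\alpha=1$.

Suppose $\gamma\le\delta$. Then $Y_n\le Y_n'$. If $\alpha<1$, then almost surely $Y_n$ does not tend to 1, and so $\alpha=0$. ∎

## 4. Verifying CTMCs Against MSO and NTA Specifications

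We first bound the number of jumps of $p$. We then reduce the computation of $p$ at all other points to single-clock DTA.

### 4.1. Critical tolerances

A tolerance is *critical* for $\mathcal C$ and $\varphi$ if $p$ is discontinuous there. The idea of the next proof is that every jump of $p$, however small, forces one of the functions $f(\theta,s,\cdot)$ to jump all the way from 0 to 1. A monotone function can do so only once.

**Theorem 4.1.** *Let $\mathcal C$ have $\beta$ BSCCs and let $\varphi$ be a specification.*

1. *There are at most $\beta|\Theta|$ critical tolerances in $\mathbb R$.*
2. *If $\varphi=\varphi_{\mathcal A}$ for an NTA $\mathcal A$ with $m$ edges, there are at most $\beta m$.*
3. *If $\delta$ is not critical, there is a constant $K_\delta$ with $|p(\gamma)-p(\delta)|\le K_\delta|\gamma-\delta|$ for all $\gamma$.*

*Proof.* Let $S_*$ contain one state from each BSCC of $\mathcal C$. Define
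$$\operatorname{thr}(\theta,s)=\inf\{\gamma\in\mathbb R\mid f(\theta,s,\gamma)>0\}\in[-\infty,\infty].$$
These thresholds do not depend on $\delta$.

Fix $\delta$ and use the notation of Section 3. Call $(\theta,s)$ *final* if the following three conditions hold:

- it lies in a BSCC of $\mathcal C\otimes_\delta\varphi$;
- $s\in S_*$;
- $(\theta_n^\delta,\sigma_n)=(\theta,s)$ with positive probability for some $n\ge1$.

We distinguish two cases.

**(a) Some final pair $(\theta,s)$ has threshold $\delta$.** We show that $\delta$ is critical. Let $0<h\le1$. Then $f(\theta,s,\delta-h)=0$, and $f(\theta,s,\delta+h)=1$ by Lemma 3.5. Choose $n$ such that $(\theta_n^\delta,\sigma_n)=(\theta,s)$ has probability $\alpha>0$. By (3.2),
$$p(\delta+h)-p(\delta-h)=\mathbb E\big[f(\theta_n^{\delta+h},\sigma_n,\delta+h)-f(\theta_n^{\delta-h},\sigma_n,\delta-h)\big].$$
The integrand is nonnegative by monotonicity. It equals 1 when $\theta_n^{\delta+h}=\theta_n^{\delta-h}=\theta$ and $\sigma_n=s$. Almost surely no distance in the first $n$ blocks equals a bound of $\varphi^\delta$, and then $\theta_n^{\delta\pm h}=\theta_n^\delta$ for all small $h$. By Fatou's lemma, $p$ jumps by at least $\alpha$ at $\delta$.

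**(b) No final pair has threshold $\delta$.** We prove the estimate in item 3. If a final pair has threshold above $\delta$, its function $f(\theta,s,\cdot)$ is 0 around $\delta$. If its threshold is below $\delta$, the function is positive around $\delta$, and hence equals 1 there by Lemma 3.5. So there is $h_0\in(0,1]$ such that all these functions are constant on $[\delta-h_0,\delta+h_0]$.

Let $T$ be the first $n\ge1$ for which $(\theta_n^\delta,\sigma_n)$ is final. Every transition of $\mathcal C$ can be taken with a long delay, so every BSCC of the product contains a pair whose state is in $S_*$. As the product is finite, $\Pr(T>n)$ decays exponentially in $n$.

Let $J$ be the number of transitions in $u_1\cdots u_T$. If $J>n^2$, then either $T>n$ or one of the first $n$ blocks has more than $n$ transitions. Therefore
$$\Pr(J>n^2)\le\Pr(T>n)+n(1-e^{-\lambda M})^n,$$
and $\mathbb E[J^2]$ is finite.

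Let $h=|\gamma-\delta|\le h_0$, and let $k$ be the number of metric atoms of $\varphi$. Let $H$ be the event that, for some $i<j\le J$, the distance $\tau_j-\tau_i$ is within $h$ of a bound of $\varphi^\delta$. The first $j-1$ transitions determine whether $J\ge j$. Given them, the delay $t_{j-1}$ has density at most $\lambda$, and the values that cause $H$ at position $j$ have total length at most $2hkj$. Hence
$$\Pr(H)\le\sum_{j\ge1}2hkj\lambda\Pr(J\ge j)\le2hk\lambda\,\mathbb E[J^2].$$
Outside $H$ we have $\theta_T^\gamma=\theta_T^\delta$, and so $f(\theta_T^\gamma,\sigma_T,\gamma)=f(\theta_T^\delta,\sigma_T,\delta)$ by the choice of $h_0$. By (3.2), $|p(\gamma)-p(\delta)|\le\Pr(H)$. The constant $K_\delta=\max\{2k\lambda\,\mathbb E[J^2],\,1/h_0\}$ then works for all $\gamma$.

Thus $\delta$ is critical exactly in case (a), which proves item 3. Every critical tolerance is a threshold $\operatorname{thr}(\theta,s)$ with $\theta\in\Theta$ and $s\in S_*$, which proves item 1.

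For item 2, let $(\theta,s)$ be final. Then $\theta$ is the type of $\langle u\rangle^\delta$ for a nonempty segment $u$. Let $W$ be the set of last edges of runs of $\mathcal A^\delta$ on $u$. Let $G_e^\gamma$ be the set of paths that $\mathcal A^\gamma$ accepts from the configuration $b_e$. This set is definable by a specification, hence measurable.

In $\langle u\rangle^\delta\oplus\langle\rho\rangle^\gamma$, the sentence $\varphi_{\mathcal A}$ evaluates guards with tolerance $\delta$ along $u$ and with tolerance $\gamma$ along $\rho$. A clock that the last edge on $u$ does not reset counts as $\infty$ until its next reset. Hence $F_\theta^\gamma=\bigcup_{e\in W}G_e^\gamma$ for all $\gamma$, and
$$\operatorname{thr}(\theta,s)=\min_{e\in W}\ \inf\{\gamma\mid\Pr\nolimits_s(G_e^\gamma)>0\},$$
where the empty minimum is $\infty$. The inner infimum depends only on $e$ and $s$. So there are at most $\beta m$ critical tolerances. ∎

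**Example 4.2.** The bound in item 2 must grow linearly with $m$. Take the one-state CTMC with rate 1, and a single clock $x$ that every edge resets. For $1\le i\le m$, put $\varepsilon_i=i/(4m)$. The NTA moves from $q_0$ to $q_i$ if $i-1\le x<i$. It may loop in $q_i$, or move to an accepting sink under the guard $x<1\wedge x\ge1+2\varepsilon_i$. This guard is satisfiable exactly when $\delta>\varepsilon_i$, and is then met almost surely at some point. The NTA has $3m+1$ edges, and all of $\varepsilon_1,\dots,\varepsilon_m$ are critical.

### 4.2. Reduction to single-clock DTA

Rounding each delay separately would accumulate an unbounded error, since arbitrarily many events can occur in one time unit. We avoid this with one clock that is reset at most once per time unit.

**Lemma 4.3.** *Given $\varphi$ and rationals $\gamma$ and $\kappa>0$, one can construct a single-clock Muller DTA $\mathcal D(\gamma,\kappa)$ such that for every infinite path $\rho$,*
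$$\rho\models\varphi^{\gamma-\kappa}\ \Longrightarrow\ \mathcal D(\gamma,\kappa)\text{ accepts }\rho\ \Longrightarrow\ \rho\models\varphi^{\gamma+\kappa}.$$

*Proof.* Choose integers $M\ge c_{\max}+|\gamma|+\kappa$ and $N\ge(M+2)/\kappa$. Write $\lfloor y\rfloor_N=\lfloor Ny\rfloor/N$ and $r(y)=y-\lfloor y\rfloor_N$.

The clock $z$ is reset on exactly those edges where $z\ge1$. Let $z_l^-<1$ be its value before the delay $t_l$, and let $z_l=z_l^-+t_l$. We estimate $t_l$ by
$$\hat t_l=\lfloor z_l\rfloor_N-\lfloor z_l^-\rfloor_N\ge0.$$
For positions $i<j$, let $d=\sum_{l=i}^{j-1}t_l$ and $\hat d=\sum_{l=i}^{j-1}\hat t_l$. The errors telescope between resets:
$$d-\hat d=r(z_{j-1})-r(z_i^-)+\sum_{i\le l\le j-2,\ z_l\ge1}r(z_l).$$
Resets are at least one time unit apart, so the last sum has at most $d+1$ terms. Thus $-1/N<d-\hat d\le(d+2)/N$. Since $d-(d+2)/N$ is nondecreasing in $d$, we obtain for every real $a\le M$
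$$d<a\ \Rightarrow\ \hat d<a+\kappa,\qquad d\ge a\ \Rightarrow\ \hat d\ge a-\kappa.$$
These implications and their contrapositives give, for each constant $c$ of $\varphi$,
$$d<c+\gamma-\kappa\ \Rightarrow\ \hat d<c+\gamma\ \Rightarrow\ d<c+\gamma+\kappa,$$
$$d\ge c-\gamma+\kappa\ \Rightarrow\ \hat d\ge c-\gamma\ \Rightarrow\ d\ge c-\gamma-\kappa.$$
By monotonicity, it suffices to build a DTA that evaluates $\varphi^\gamma$ on the estimated distances.

Capping each $\hat t_l$ at $M$ changes no comparison. The letters $(L(s_l),\min(\hat t_l,M))$ then come from a finite alphabet. Whether the estimates between two positions sum to less than a given bound is a regular property of that factor, and so is expressible in untimed MSO. By the theorems of Büchi and McNaughton [23], we can construct a deterministic Muller automaton that evaluates $\varphi^\gamma$ on these letters.

The DTA simulates this automaton and also stores $\lfloor z_l^-\rfloor_N$ in its location. Its guards are $k/N\le z<(k+1)/N$ for $0\le k<N(M+1)$, and $z\ge M+1$. The guard and the stored value determine the capped estimate, which is $M$ for the last guard. They also determine the reset and the next stored value. ∎

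For a single-clock Muller DTA, the acceptance probability can be computed to any precision [10, Sections 4.2 and 5]. Rational constants are removed by scaling time. This is also a special case of Theorem 5.4, whose proof does not use the present section.

**Theorem 4.4.** *There is an algorithm that, given a CTMC $\mathcal C$, a specification $\varphi$ and a rational $\delta$, outputs rational intervals $I_1,I_2,\dots$ that all contain $\Pr(\mathcal C\models\varphi^\delta)$. If $\delta$ is not critical, then $I_j$ has length $O(2^{-j})$, with a constant that depends on the input. In particular, for each $\mathcal C$ and $\varphi$, the algorithm computes the probability to any precision for all but finitely many rational $\delta$.*

*Proof.* At stage $j$, let $\kappa=2^{-j}$ and $\mathcal D_j^\pm=\mathcal D(\delta\pm\kappa,\kappa)$. By Lemma 4.3,
$$p(\delta-2\kappa)\le\Pr(\mathcal C\models\mathcal D_j^-)\le p(\delta)\le\Pr(\mathcal C\models\mathcal D_j^+)\le p(\delta+2\kappa).\tag{4.1}$$
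As endpoints of $I_j$, compute a lower bound on $\Pr(\mathcal C\models\mathcal D_j^-)$ and an upper bound on $\Pr(\mathcal C\models\mathcal D_j^+)$, each with error at most $\kappa$. If $\delta$ is not critical, Theorem 4.1 bounds the length of $I_j$ by $(4K_\delta+2)\kappa$. The same theorem shows that only finitely many $\delta$ are critical. ∎

**Remark 4.5.** The algorithm need not know the critical tolerances, and its intervals are correct for every input. If 0 is not critical, it computes the probability of the unrelaxed specification. In every case it converges for all sufficiently small rational $\delta\ne0$. We make no claim of efficiency: the translation of MSO into automata is non-elementary even without time.

### 4.3. The exceptions are necessary

**Proposition 4.6.** *No algorithm approximates $\Pr(\mathcal C\models\mathcal A)$ within $\frac13$ for all CTMCs and Büchi NTA. It is also undecidable whether 0 is critical.*

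*Proof.* It is undecidable whether a finite automaton with one FIFO queue has a computation from its initial state to a different, final state that starts and ends with an empty queue [7]. Each instruction writes or reads one message.

Let $\mathcal C$ have one distinctly labeled state per instruction and an initial state $\#$. All rates are 1 and successors are uniformly distributed. The occurrences of $\#$ split a path into independent, identically distributed *rounds*.

Consider a round whose letters are read at times $y_1<\dots<y_n$. For a write at position $i$, let $\nu(i)$ be the first $j$ with $y_j\ge y_i+1$. Call the round *correct* if

1. it spells a sequence of instructions leading from the initial to the final state;
2. for each write $i$, position $\nu(i)$ exists and reads the same message;
3. consecutive writes have different images under $\nu$;
4. every read is an image under $\nu$.

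In a correct round, $\nu$ matches the $k$-th write with the $k$-th read, so the round is a computation.

Conversely, take a computation and let $\mu$ be this matching. Choose $y_1<y_2<\cdots$ in turn, so that for each write $i<j$ we have $y_j>y_i+1$ if $\mu(i)\le j$, and $y_j<y_i+1$ otherwise. These constraints on $y_j$ are consistent: $\mu$ is increasing, and $y_{j-1}$ lies below all the upper bounds by induction. The strict inequalities define a nonempty open set of correct rounds.

An NTA can detect an incorrect round. Condition 1 is untimed. For conditions 2 and 3, it starts clocks at the offending writes. For condition 4, it guesses a read $j$ and splits the writes before $j$ into an earlier and a later group. It checks that the last write of the earlier group has age at least 1 at position $j-1$, and that the first write of the later group has age less than 1 at position $j$. An empty group needs no check.

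Let $\mathcal A$ accept iff every round is incorrect. Using an extra clock, let it also require that each delay is $<1$ or $\ge1$, which has no effect at tolerance 0.

If there is no computation, then $p(0)=1$, while the extra requirement gives $p(\delta)=0$ for $\delta<0$. So 0 is critical.

If there is a computation, choose a correct round in which no distance equals 1. For some $\delta>0$, the automaton $\mathcal A^\delta$ finds no error in any round sufficiently close to it. Such a round occurs almost surely. Hence $p$ vanishes on $(-\infty,\delta]$, so $p(0)=0$ and 0 is not critical. ∎

## 5. Verifying CTMCs Against Countably Ambiguous NTA Specifications

The automaton of Proposition 4.6 can choose among several errors in infinitely many rounds, and so has uncountably many accepting runs. In this section we show that this feature is essential. Without it, the probability can be computed even when 0 is critical.

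**Definition 5.1 (Ambiguity).** An NTA is *countably ambiguous on* $\mathcal C$ if almost every path of $\mathcal C$ has at most countably many accepting runs. It is *unambiguous on* $\mathcal C$ if almost every path has at most one.

The first class contains all DTA and all unambiguous NTA. It also contains every NTA whose accepting runs make only finitely many choices, such as NTA with finite acceptance. The algorithms below take membership in the class as a promise.

We may assume Büchi acceptance. For a Muller condition, guess the set of recurring locations and the earliest moment from which the run stays in that set, and check recurrence with a cyclic counter. This preserves the number of accepting runs. After scaling time, we may also assume that all constants are integers.

### 5.1. Components and cuts

Take $\delta=0$ and identify all clock values $\ge M$ with $\infty$. After a segment, every run is in a configuration from
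$$B=\{(q_0,\vec0)\}\cup\{b_e\mid e\text{ an edge}\}.$$
This set has only linear size.

Slightly increasing the delays of a segment changes no comparison of the form $<c$ or $\ge c$. Hence:

> **Positivity.** For every segment $u$ from $s$, with positive $\Pr_s$-probability a path begins with a segment that has the same states as $u$, long delays in the same places, and the same runs from $B$.

The *boundary graph* has an arc $(s,b)\to(s',b')$ if some nonempty segment from $s$ to $s'$ has a run from $b$ to $b'$. We keep only the vertices reachable from the initial vertex $(s_0,(q_0,\vec0))$.

A finite run is *marked* if it enters an accepting location. A strongly connected component $D$ is *accepting* if one of its arcs is realized by a marked run. It has a *diamond* if one of its arcs is realized by two different runs on the same segment.

Arcs, marks and diamonds are reachability questions in the product of $\mathcal C$ with at most two copies of $\mathcal A$, with one more clock to measure the last delay. They are decidable in PSPACE by the region construction [1].

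Put $D_s=\{b\mid(s,b)\in D\}$. For $W\subseteq D_s$ and a segment $u$ from $s$ to $s'$, let $W\cdot u$ be the set of configurations in $D_{s'}$ reached from $W$ on $u$. A run between vertices of $D$ is in $D$ at every block boundary, so $W\cdot uv=(W\cdot u)\cdot v$. Following [4], we call $(s,W)$ a *cut* of $D$ if $W\cdot u\ne\emptyset$ for all segments $u$ from $s$.

**Lemma 5.2.** *Let $D$ be an accepting component.*

1. *If $D$ has no cut, then almost surely no run is in $D$ at all but finitely many block boundaries.*
2. *If $D$ has a cut, then for each $(s,b)\in D$ there is a segment $u$ such that $\{b\}\cdot u$ is a cut at the last state of $u$.*
3. *If $(s,W)$ is a cut, then $\Pr_s$-almost every path has an accepting run from $W$. If $D$ also has a diamond, almost every path has uncountably many.*

*Proof.* (1) Every $D_s$ is mapped to $\emptyset$ by some segment. By positivity, after each boundary this happens within a bounded number of blocks, with probability bounded away from 0. So almost surely it happens after every boundary.

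(2) Let $(s,\{b_1,\dots,b_k\})$ be a cut, and suppose that no set $\{b_i\}\cdot u$ is a cut. Choose a segment that maps $\{b_1\}$ to $\emptyset$. Extend it so that it also maps $\{b_2\}$ to $\emptyset$, and continue. The result maps the cut to $\emptyset$, a contradiction. So the claim holds for one vertex. It then holds for all, because $D$ is strongly connected and supersets of cuts are cuts.

(3) Let $k=2$ if $D$ has a diamond, and $k=1$ otherwise. The *profile* of a nonempty segment from $s$ to $s$ records, for all $b,b'\in D_s$, the numbers of marked and of unmarked runs from $b$ to $b'$, capped at 2. Profiles form a finite semigroup $\Pi$ under concatenation. Let $\pi$ be an idempotent in its minimal ideal. By a standard fact on finite semigroups, $\pi\Pi\pi$ is a group with identity $\pi$.

We claim that if $\pi$ has a run from $b$ to $b'$, then it has at least $k$ marked ones.

First let $b=b'$. By strong connectivity, some profile $\zeta$ has at least $k$ marked runs from $b$ to $b$: pass through a marked arc, pass through the diamond if there is one, and return. Some positive power of $\pi\zeta\pi$ equals $\pi$, and the claim follows.

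For general $b$ and $b'$, write $\pi=\pi^n$ with $n=|D_s|$. A run from $b$ to $b'$ across $n$ segments of profile $\pi$ repeats a configuration among its $n+1$ junctions. The loop between these two junctions has profile $\pi$, so it can be replaced by $k$ different marked loops. This proves the claim.

Since $(s,W)$ is a cut, $D_{s'}$ is nonempty for every state $s'$ reached from $s$ by a segment. Hence a segment leads from $s'$ back to $s$. By positivity, almost every path from $s$ contains infinitely many disjoint segments from $s$ to $s$ with profile $\pi$.

By König's lemma, such a path has an infinite run from $W$ that is in $D$ at all boundaries. On each of these segments, replace the run by any of the $k$ marked runs with the same endpoints. Every resulting run is accepting, and for $k=2$ there are uncountably many. ∎

Call a vertex *live* if it can reach an accepting component that has a cut. An accepting run is eventually in one accepting component at all boundaries. By Lemma 5.2 and positivity, a vertex is therefore live iff acceptance from it has positive probability. The same lemma gives:
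$$\text{if $\mathcal A$ is countably ambiguous on $\mathcal C$, no accepting component with a diamond has a cut.}\tag{5.1}$$

### 5.2. Deciding cuts

Being a cut is a universality property, and universality of NTA is undecidable [1]. In a component without diamonds, however, we can count runs. We use the following result.

> **Finite length theorem** [6, Lemma IV.8]. Let $Y$ be a set of tuples of finite data and at most $k$ elements of $(\mathbb Q,<)$. Suppose that $Y$ is closed under the order automorphisms of $\mathbb Q$ and has $n$ orbits. Let $\operatorname{Lin}Y$ be the rational vector space with basis $Y$. Then every chain of automorphism-invariant subspaces of $\operatorname{Lin}Y$ has at most $n\,(k+1)!$ proper inclusions.

**Lemma 5.3.** *Let $s\in S$, $W\subseteq B$ and $V\subseteq S\times B$, and let $K\ge1$ be given in unary. For a segment $u$ from $s$, let $n(u)$ be the number of runs on $u$ that start in $W$ and end in a vertex of $V$. Under the promise that $n(u)\le K$ for all $u$, one can decide in PSPACE whether $n(u)=0$ for some $u$.*

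*Proof.* For a finite path $w$ from $s$, put
$$g(w)=\prod_{j=1}^K\big(j-n(w)\big)$$
if $w$ is a segment, and $g(w)=0$ otherwise. By the promise, we must decide whether $g$ is nonzero somewhere. The proof has three steps.

**(a) Linear representation.** Let $\mathbb A=\mathbb Q\cap(0,1)$, which is order-isomorphic to $\mathbb Q$. A *dated path* is a finite path from $s$ with rational delays, together with a starting time in $\mathbb A$ such that no time stamp is an integer. It suffices to consider dated paths, because delays can be increased slightly without changing $g$. The *phase* of a time stamp is its fractional part.

A *snapshot* consists of:

- a state of $\mathcal C$ and the current phase;
- a bit telling whether the path so far is a segment;
- either a dummy symbol $\bot$, or a location together with a record for each clock.

A record is either $\infty$, or the integer part of the clock's value, which is below $M$, and the phase of its last reset. These data determine the clock values. Let $Z$ be the set of snapshots.

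For a dated path $w$, let $v(w)\in\operatorname{Lin}Z$ be the sum of the final snapshots of all runs from $W$, plus the snapshot of $w$ with $\bot$. For each $j$ there is a linear form on $\operatorname{Lin}Z$ whose value on $v(w)$ is $j-n(w)$ for segments and 0 otherwise. Hence $g(w)$ is a linear function of $v(w)^{\otimes K}\in\operatorname{Lin}(Z^K)$.

**(b) Short witnesses.** An order automorphism $h$ of $\mathbb A$ acts on snapshots and on time stamps through their phases. This action preserves the order of time stamps and the integer parts of their differences. It therefore preserves runs and long delays, and $v(hw)=h\,v(w)$. So the spaces
$$U_i=\operatorname{span}\{v(w)^{\otimes K}\mid w\text{ has at most }i\text{ transitions}\}$$
are invariant.

A one-step extension of a dated path is given by a source state, a source phase, a delay and a target state. It defines a linear map $R$ on $\operatorname{Lin}Z$. This map sends each snapshot with that state and phase to the sum of its successors, and every other snapshot to 0. Thus $Rv(w)$ is either 0 or the vector of an extension of $w$. It follows that
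$$U_{i+1}=U_0+\sum_RR^{\otimes K}U_i.$$
Once two consecutive spaces agree, the chain is therefore constant.

An element of $Z^K$ contains at most $k=K(|\mathcal X|+1)$ phases. The number of orbits of $Z^K$ is at most
$$\big(2|S|(|Q|+1)(M+1)^{|\mathcal X|}\big)^Kk^k.$$
Let $\ell$ be this number times $(k+1)!$, which is at most exponential in a polynomial of the input size. By the finite length theorem, the chain is constant from $U_\ell$ on. So if $g$ is nonzero somewhere, it is nonzero on a dated path with at most $\ell$ transitions.

**(c) A finite test.** Put $N=\ell+2$. An automorphism moves all phases of such a witness into $\{1/N,\dots,(N-1)/N\}$. Then shorten every long delay to $M$. We obtain a witness whose delays lie in $\{1/N,2/N,\dots,M\}$.

On paths with these delays, $g$ is computed by a finite weighted automaton. Its letters are pairs of a delay and a successor state. Its states consist of a state of $\mathcal C$, the segment bit, and $K$ entries, each of which is $\bot$ or a configuration on the grid. It has exponential size, and its integer weights are computable in polynomial space.

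Zeroness of such an automaton is decidable in space polylogarithmic in its size (cf. [24]). Indeed, let it have initial vector $\alpha$, matrices $A_a$ and final vector $\omega$. Only words shorter than the number of states matter, and
$$\sum_{|w|=i}g(w)^2=(\alpha\otimes\alpha)\Big(\sum_aA_a\otimes A_a\Big)^i(\omega\otimes\omega).$$
These matrix powers are computable in polylogarithmic space. Recomputing weights on demand gives a PSPACE procedure. ∎

**Theorem 5.4.** *Given a CTMC $\mathcal C$ and a Büchi or Muller NTA $\mathcal A$ that is countably ambiguous on $\mathcal C$, with any number of clocks, one can compute $\Pr(\mathcal C\models\mathcal A)$ to any precision.*

*Proof.* By (5.1), accepting components with diamonds have no cuts. In a component $D$ without diamonds, a segment has at most $|B|^2$ runs from $W\subseteq D_s$ into $D$. Lemma 5.3 therefore decides whether $(s,W)$ is a cut. So we can compute all cuts of accepting components, and all live vertices.

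Let $R_n\subseteq B$ be the set of configurations reached after $n$ blocks. The pairs $(\sigma_n,R_n)$ form a finite DTMC. Call such a pair *won* if it contains a cut of an accepting component, and *lost* if it contains no live vertex. After a won pair the path is almost surely accepted, and after a lost pair it is almost surely rejected.

By Lemma 5.2(2) and positivity, a won pair is reachable from every pair that is not lost. Hence almost every path reaches a won or a lost pair.

Let $w_i$ and $l_i$ be the probabilities of reaching a won pair and a lost pair, respectively, within $i$ transitions of $\mathcal C$. Then
$$w_i\le\Pr(\mathcal C\models\mathcal A)\le1-l_i,\qquad w_i+l_i\to1.$$
For a fixed state sequence, these events are given by computable Boolean combinations of rational linear inequalities in $t_0,\dots,t_{i-1}$. So $w_i$ and $l_i$ are finite sums of integrals of exponential densities over rational polyhedra, and can be computed to any precision. Increase $i$ until the bounds are close enough. ∎

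### Verifying qualitative specifications

**Theorem 5.5.** *With constants written in binary, the following problems are PSPACE-complete:*

1. *whether $\Pr(\mathcal C\models\mathcal A)>0$, for $\mathcal A$ countably ambiguous on $\mathcal C$;*
2. *whether $\Pr(\mathcal C\models\mathcal A)=1$, for $\mathcal A$ unambiguous on $\mathcal C$.*

*Proof.* A component $D$ has a cut iff some $(s,D_s)$ is a cut. As in the previous proof, the live vertices can thus be computed with polynomially many PSPACE tests. The probability is positive iff the initial vertex is live.

The probability is below 1 iff some segment leads to a lost pair, that is, has no run into a live vertex. If $\mathcal A$ is unambiguous on $\mathcal C$, no segment has two runs into the same live vertex. Otherwise two accepting runs would exist with positive probability. So Lemma 5.3 applies with $K=|B|$.

For hardness, consider a deterministic finite-state machine that repeatedly sweeps over $n$ bits and rewrites them. Whether it reaches a given state is PSPACE-complete. We simulate it by a DTA with clocks $z,x_1,\dots,x_n$ over the one-state CTMC.

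A sweep starts with an edge that requires $3\le z<4$ and resets $z$. It continues with $n$ edges that require $z<1$. The $i$-th of these resets $x_i$ iff it writes the bit 1. The first sweep only writes the input. In later sweeps, $x_i<5$ when the stored bit is 1 and $x_i>5$ otherwise, so a guard can read the bit.

The DTA accepts when the given state is reached, and rejects if a constraint on $z$ fails earlier. Any finite number of sweeps succeeds with positive probability. So the acceptance probability is positive iff the machine reaches the given state. Complementing this DTA gives hardness of the second problem. ∎

For arbitrary specifications, each qualitative question has at most one exceptional tolerance.

**Corollary 5.6.** *There is an algorithm that, given $\mathcal C$, $\varphi$ and a rational $\delta$, decides correctly whether $p(\delta)>0$ whenever it halts. For each $\mathcal C$ and $\varphi$, it halts for all $\delta$ with at most one exception. The same holds for the question whether $p(\delta)=1$.*

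*Proof.* Using Theorem 5.5, search for $j$ with $\Pr(\mathcal C\models\mathcal D_j^-)>0$ or $\Pr(\mathcal C\models\mathcal D_j^+)=0$. By (4.1), either outcome settles the question, and one of them occurs unless $\delta=\inf\{\gamma\mid p(\gamma)>0\}$. For the second question, search for $j$ with $\Pr(\mathcal C\models\mathcal D_j^-)=1$ or $\Pr(\mathcal C\models\mathcal D_j^+)<1$. ∎

## 6. Conclusion

For a finite CTMC and a metric MSO specification in the pointwise semantics, the satisfaction probability has finitely many jumps as a function of the tolerance. At every other rational tolerance, it can be computed to any precision from single-clock DTA. The single-clock method of [10] thus extends, with finitely many exceptions per instance, to nondeterministic timed automata, MTL and TPTL over unbounded time. The exceptions cannot be removed in general, but no tolerance is needed for countably ambiguous automata.

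Our proofs use long delays to separate the past from the future. They do not cover semi-Markov processes with bounded delays, or the continuous semantics, in which quantifiers also range over the instants inside a delay. Whether the number of critical tolerances remains finite in those settings is a natural next question.
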